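# Weighted Matroid Intersection in Polynomial Time from Fitness Comparisons Alone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study weighted matroid intersection when both matroids and all weights are hidden. An algorithm may only test whether a set is independent in both matroids, and ask which of two such sets is heavier. We give a deterministic algorithm that finds an exact optimum for arbitrary real weights, in time polynomial in the number $n$ of elements. For positive weights, it needs only the fitness comparisons available to the (1+1) EA, even if all infeasible sets have the same fitness. The central structural result is that optimality has a certificate consisting of $n$ comparisons between feasible sets. For any proposed weights, such a certificate can be computed without telling the matroids apart. The algorithm extends to two integer polymatroids, in time polynomial in $n$ and the logarithm of the largest capacity. For a fixed number of matroids whose polytopes have an integral intersection, we bound the expected number of queries, but not the running time, by a polynomial.

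**Key words** black-box complexity, ranking-based algorithms, matroid intersection, polymatroids, comparison oracles

## 1 Introduction

**Motivation.** An evolutionary algorithm is told neither the constraints nor the objective function of its problem. It generates search points and learns which of them are fitter. Reichel and Skutella [16] showed that this is enough for the (1+1) EA to approximate matroid intersection. On the other hand, this heuristic needs exponential expected time to solve some bipartite matching instances exactly [9].

There are two possible explanations for this failure. The heuristic may be too simple, or its information may be too poor for any efficient algorithm. Classical algorithms examine each matroid separately and calculate with the weights, and a search heuristic can do neither. We prove that the information is nevertheless sufficient. Table 1 compares our results with earlier ones.

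| problem | access to constraints | access to weights | guarantee |
|---|---|---|---|
| two matroids | graded penalty | comparisons | (1+1) EA: ratio $1/2$, and $1-\varepsilon$ for unit weights [16] |
| two matroids | rank sum or minimum rank | explicit | exact, polynomial time [2,14] |
| two matroids | each matroid separately | comparisons | exact, polynomial time [3] |
| two matroids | feasibility only | comparisons | **exact, polynomial time** (Theorem 3) |
| two integer polymatroids | feasibility only | comparisons | **exact, polynomial time** (Theorem 4) |
| $p$ matroids, integral relaxation | feasibility only | comparisons | **exact, $O(n^{2p+4})$ expected queries** (Theorem 5) |

**Table 1** Guarantees for matroid intersection under different kinds of information. The last row does not bound the time spent between queries.

**The Model.** Let $M_1,M_2$ be matroids on a set $E$ of $n$ elements, and let $w\in\mathbb R^E$. A set is *feasible* if it is independent in both matroids. The algorithm knows only $E$. A *test* reveals whether a set is feasible. A *comparison* reveals, for two feasible sets $A$ and $B$, whether $w(A)\ge w(B)$. The task is to find a feasible set of maximum weight.

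For positive weights, both operations are comparisons of fitness values (Corollary 1). Hence our algorithm is a ranking-based black-box algorithm in the sense of [5,7].

**Hidden Matroids.** Bérczi, Király, Yamaguchi and Yokoi [2] began the study of matroid intersection with restricted oracles and explicit weights. They solved the problem when the sum of the two ranks is available, which is the quantity behind the penalty term in [16]. For the minimum of the ranks, the unweighted problem was solved by Bárász et al. [1] and the weighted problem by Oki [14].

Feasibility tests are weaker than both oracles. Their power is the subject of Question 6.2 in [2], which [14] describes as open even for unit weights. We need the case of known weights as a subroutine and prove it in Sections 3 and 4.

**Hidden Weights.** Cohen-Addad et al. [3], building on [12], showed that $\tilde O(n^2)$ comparisons suffice to optimize over any *known* set family if computation is free. They also implemented the augmenting path algorithm for two *known* matroids with comparisons. That implementation needs the exchange graph, which tests do not determine.

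Our main new tool avoids this graph. Given an optimizer for known weights, we construct $n$ comparisons between feasible sets that certify optimality (Theorem 2). This yields the main result, Theorem 3, in Section 5. Sections 6 and 7 treat polymatroids and more than two matroids.

**More Results from the Literature.** Local search achieves the ratio $1-\varepsilon$ for two weighted matroids in polynomial time for fixed $\varepsilon$ [13]. The black-box complexity of spanning trees and shortest paths is studied in [4].

We borrow several ideas. A single exchange is used to distinguish the two matroids in [1]. Oki [14] uses it to split the tight sets at a vertex into polynomially many tractable families. Our families in Section 4 follow this idea, but have to be learned. Combining learning with downward self-reduction is familiar from complexity theory [11]. The connection between two laminar families and total unimodularity is due to Edmonds [8]. The ellipsoid search over weight vectors in Theorem 3 is the reduction from optimization to certification of [3].

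## 2 Preliminaries

We write $\chi_S$ for the incidence vector of $S$, and $v(S):=\sum_{e\in S}v_e$. The sets $S\cup\{e\}$ and $S\setminus\{e\}$ are denoted by $S+e$ and $S-e$. For matroid terminology see [17].

Let $r_i:2^E\to\mathbb Z$ be monotone and submodular with $r_i(\emptyset)=0$. Then
$$P_i:=\{z\in\mathbb R^E_{\ge0}\mid z(S)\le r_i(S)\text{ for all }S\subseteq E\}$$
is an *integer polymatroid*. For $z\in P_i$, the sets with $z(S)=r_i(S)$ are closed under union and intersection.

**Proposition 1** (Edmonds [8]) *The intersection of two integer polymatroids is an integral polytope. If $r_1,r_2$ are the rank functions of $M_1,M_2$, it is the convex hull of the incidence vectors of the feasible sets.*

**Proposition 2** ([10, Sections 4.3 and 6.3–6.5]) *Let $Q\subseteq\mathbb R^n$ be a polyhedron defined by rational inequalities whose encoding lengths have a known bound $\varphi$. The following statements hold with running times polynomial in $n$, $\varphi$ and the input length.*

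*(i) Separation and linear optimization over $Q$ reduce to each other.*

*(ii) With a separation routine, one can find a point of $Q$ if there is one, and an optimal vertex for a linear objective if there is one. If $Q$ is bounded, one can write a given rational point of $Q$ as a convex combination of at most $\dim Q+1$ vertices.*

*(iii) If $Q$ is bounded and a ball inside $Q$ is given, then linear optimization reduces to testing membership.*

## 3 Matroid Intersection

In this section and the next, $I$ is a fixed feasible set. Put $\bar I:=E\setminus I$ and $I^*:=I+*$, where $*$ is a new symbol. The elements of $I^*\times\bar I$ are called *cells*. There are at most $n^2$ of them.

We define sets of cells $A_1$ and $A_2$. If $I+y$ is independent in $M_i$, then $A_i$ contains $(*,y)$. Otherwise it contains $(x,y)$ for every $x\in I$ on the unique $M_i$-circuit in $I+y$. For $*\in X\subseteq I^*$ it follows that
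$$(I\setminus X)+y\text{ is independent in }M_i\iff X\times\{y\}\text{ meets }A_i.\tag{1}$$

A rectangle of cells is *pure* if it is disjoint from $A_1$ or from $A_2$. A set $S\subseteq E$ is *tight* if $r_i(S)=|S\cap I|$ for some $i$. By (1), this holds exactly when
$$Q(S):=(I^*\setminus S)\times(S\cap\bar I)$$
is pure. We call $S$ *saturated* if it has no feasible subset larger than $S\cap I$. Tight sets are saturated.

Let $D$ be the digraph with an arc $x\to y$ for each $(x,y)\in A_1$ and an arc $y\to x$ for each $(x,y)\in A_2$. A *pair* $(X,U)$ consists of sets with $*\in X\subseteq I^*$ and $U\subseteq E\setminus X$. Its rectangle is $R(X,U):=X\times(U\cap\bar I)$. An *ear* of the pair is a directed walk of positive length in $D$ that starts and ends in $X$ and has all its inner vertices in $U$.

**Proposition 3** *A pair $(X,U)$ has an ear if and only if, for some $W\subseteq U$, the set $(I\setminus X)\triangle W$ is feasible and has $|I\setminus X|+1$ elements. In particular, $S$ is saturated if and only if $(I^*\setminus S,S)$ has no ear.*

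*Proof* In both matroids, contract $I\setminus(X\cup U)$ and restrict to $U$. A set $W$ as above exists exactly when $I\cap U$ is not a maximum common independent set of these minors. By the augmenting path theorem [17, Section 41.2], this means that their exchange graph has a path from a source to a sink.

By (1), the sources are the elements of $U\cap\bar I$ with an arc from $X$, and the sinks are those with an arc to $X$. The exchange graph agrees with $D[U]$, except possibly on arcs entering sources or leaving sinks. A shortest source–sink path uses no such arc. □

The algorithm cannot observe $A_1$ and $A_2$. Instead it keeps an *archive* of rectangles that it has proved to be pure, without knowing which $A_i$ they avoid. For a cell $c$, let $Z(c)$ be the union of the archived rectangles containing $c$. Then
$$c\in A_i\ \Longrightarrow\ Z(c)\cap A_{3-i}=\emptyset.\tag{2}$$
A rectangle $R$ is *new* if $R\not\subseteq Z(c)$ for some $c\in R$. Archiving a new rectangle increases $\sum_c|Z(c)|$, so this happens at most $n^4$ times.

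The archive allows us to exclude ears without making tests. A *route* of $(X,U)$ is any sequence $x_0,y_0,x_1,\dots,y_m,x_{m+1}$ with $m\ge0$ such that
$$x_0\in X\cup(U\cap I),\qquad x_1,\dots,x_m\in U\cap I,\qquad y_0,\dots,y_m\in U\cap\bar I,\qquad x_{m+1}\in X.$$
Its *entering cells* are the $(x_j,y_j)$, and its *leaving cells* are the $(x_{j+1},y_j)$.

Starting with no marks, apply the following rule as long as it marks a further cell. *Mark $c$ if it is the first entering cell of a route whose later entering cells are already marked and whose leaving cells all lie outside $Z(c)$.* Each application is a reachability computation. The pair is *refuted* if no cell of $R(X,U)$ gets marked.

**Proposition 4** *(i) A refuted pair has no ear.*

*(ii) If $R(X,U)$ is not new, then $(X,U)$ is refuted.*

*(iii) Let $U=U_1\,\dot\cup\,U_2$ and $X_k:=X\cup(U_{3-k}\cap I)$. If $(X_1,U_1)$ and $(X_2,U_2)$ are refuted, then so is $(X,U)$.*

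*Proof* (i) An ear is a route with entering cells in $A_1$ and leaving cells in $A_2$. By (2), its entering cells get marked, from the last to the first.

(ii) The last leaving cell of any route lies in $R(X,U)$. Hence it lies in $Z(c)$ for every $c\in R(X,U)$.

(iii) We use induction along the marking of $(X,U)$ to show that each marked cell $(x,y)$ with $y\in U_k$ is also marked for $(X_k,U_k)$. As that pair is refuted, this forces $x\in U_k$, and (iii) follows.

Let $(x_0,y_0)$ with $y_0\in U_k$ be marked by means of some route. By induction, $x_j$ and $y_j$ lie in the same part of $U$ for $1\le j\le m$. Take the first $j\ge1$ with $x_j\notin U_k$. The initial segment ending in $x_j$ is then a route of $(X_k,U_k)$. Its later entering cells are marked for that pair, again by induction. Hence so is $(x_0,y_0)$. □

A pair that has no ear but is not refuted is called a *gap*. The following procedure makes at most one test.

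**Probe$(X,U)$:** If the pair is refuted, answer "no ear". Otherwise delete elements from $U$ to obtain a set $W$ such that $(X,W)$ is not refuted, but $(X,W-e)$ is refuted for every $e\in W$. If $(I\setminus X)\triangle W$ has $|I\setminus X|+1$ elements and is feasible, answer "ear $W$". Otherwise answer "gap $(X,W)$".

By Proposition 4(i), no pair $(X,W')$ with $W'\subsetneq W$ has an ear. Proposition 3 therefore shows that the answers are correct. In the case "ear $W$", there is an ear whose set of inner vertices is exactly $W$.

**Proposition 5** *Given a gap, one can find a new pure rectangle in polynomial time with $O(n^3)$ tests.*

*Proof* Let $(X,U)$ be the gap. For each $s\in U\cap\bar I$, put $T:=\{s\}$ and repeat the following while $T\ne U$.

(a) Probe $(X\cup(T\cap I),\,U\setminus T)$. If the answer is "ear $W$", add $W$ to $T$.

(b) If (a) found no ear, probe $(X+x,T)$ for the elements $x\in(U\setminus T)\cap I$ in turn. At the first ear, add $x$ to $T$.

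(c) If neither step found an ear, probe $(X\cup((U\setminus T)\cap I),\,T)$ and end the run for $s$.

Whenever a probe returns a gap, we start over with that gap. Its second component is a proper subset of $U$, so there are at most $n$ restarts. Each iteration makes at most one test, which gives the bound $O(n^3)$.

Suppose that all runs finish without a restart. By Proposition 4(ii), the rectangle $R(X,U)$ is new. We show that it is pure. Assume that it contains a cell $(x',s)\in A_1$, and consider the run for $s$.

We claim that every vertex of $T$ can always be reached from $X$ by a walk that stays in $T$ after its first vertex. This holds initially. As long as it holds, no arc leads from $T$ to $X$, because $(X,U)$ has no ear. Step (a) preserves the claim, since the ear starts in $X\cup T$ and visits all of $W$. Step (b) preserves it, since the last arc of the ear must lead from $T$ to $x$.

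Step (c) cannot be reached in this run. If it were, the pair in (a) would be refuted. By Proposition 4(iii), the pair in (c) would not be refuted, so its probe would find an ear. The last arc of that ear leads from $T$ to some $x\in(U\setminus T)\cap I$. By the claim, $(X+x,T)$ then has an ear, and (b) would have succeeded.

Thus the run ends with $T=U$. No arc leads from $U$ to $X$, so $R(X,U)$ avoids $A_2$. □

Repeatedly probing $(\{*\},E)$ and archiving these rectangles either enlarges $I$ or proves that it has maximum cardinality. We now use the same procedure for a different purpose.

## 4 Weighted Matroid Intersection with Known Weights

We approximate the cone of feasible directions at $\chi_I$ from outside. Every error of this approximation will yield a new pure rectangle.

For a set $Z$ of cells, let $\mathcal R(Z):=\{S\subseteq E\mid Q(S)\subseteq Z\}$. For $*\in X\subseteq I^*$, the largest member of $\mathcal R(Z)$ that is disjoint from $X$ is
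$$H(Z,X):=(I\setminus X)\cup\{y\in\bar I\mid X\times\{y\}\subseteq Z\}.$$

We maintain a set $Z_0$ of *discarded* cells, initially empty. An *audit* probes $(X,H(Z(c),X))$ for all cells $c\notin Z_0$ and all $X\ni *$ with $|X|\le3$. If it finds an ear, it discards $c$ and proceeds to the next cell. If it finds a gap, it is aborted. After a completed audit we put
$$\mathcal S:=\mathcal R(Z_0)\cup\bigcup_{c\notin Z_0}\mathcal R(Z(c)).$$

**Proposition 6** *(i) All members of $\mathcal S$ are saturated, and all subsets of $I$ belong to $\mathcal S$.*

*(ii) If $S\notin\mathcal S$ is tight, then $Q(S)$ is a new pure rectangle.*

*(iii) Given $U\subseteq E$ and $d\in\mathbb Q^U$, one can maximize $d(S)$ over $\{S\in\mathcal S\mid S\subseteq U\}$ in polynomial time without tests.*

*Proof* If $c\in A_1\cup A_2$, then all members of $\mathcal R(Z(c))$ are tight by (2). So $c$ is never discarded. Hence $Z_0$ avoids $A_1\cup A_2$, and the members of $\mathcal R(Z_0)$ are tight. They include all subsets of $I$.

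Suppose that $c\notin Z_0$ and that $S\in\mathcal R(Z(c))$ is not saturated. Then $(I^*\setminus S,S)$ has an ear, say with ends $x$ and $x'$. For $X=\{*,x,x'\}$ we have $S\subseteq H(Z(c),X)$. So $(X,H(Z(c),X))$ has an ear as well, contrary to the outcome of the audit. This proves (i).

In (ii), the rectangle $Q(S)$ contains a cell $c\notin Z_0$, and $Q(S)\not\subseteq Z(c)$.

For (iii), observe that $S\in\mathcal R(Z)$ holds exactly if each $y\in S\cap\bar I$ satisfies two conditions: $(*,y)\in Z$, and $S$ contains every $x\in I$ with $(x,y)\notin Z$. Each of the families therefore gives a maximum closure problem, which reduces to a minimum cut [15]. □

For $U\subseteq E$, let $C(U)\subseteq\mathbb R^U$ be the cone generated by the vectors $\chi_J-\chi_{I\cap U}$ with $J\subseteq U$ feasible. By Proposition 1,
$$C(U)=\{d\mid d_y\ge0\text{ for }y\in U\cap\bar I,\ \ d(S)\le0\text{ for all tight }S\subseteq U\}.\tag{3}$$
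Define $K(U)$ in the same way, with the members of $\mathcal S$ in place of the tight sets. By Proposition 6, we have $C(U)\subseteq K(U)$, and we can separate over $K(U)$.

Every $d\in K(U)$ is nonpositive on $I$ and nonnegative on $\bar I$. Thus
$$\Pi(U):=\{d\in K(U)\mid \|d\|_1=1\}$$
is a polytope. Call a vertex $d$ of $\Pi(U)$ *genuine* if its nonzero entries have equal absolute value and $J(d):=(I\cap U)\triangle\operatorname{supp}d$ is feasible. Call it *spurious* otherwise. One test decides which case holds.

**Proposition 7** *A vertex of $\Pi(U)$ lies in $C(U)$ if and only if it is genuine. Given a spurious vertex, one can find a tight set outside $\mathcal S$ in polynomial time with $O(n^3)$ tests.*

*Proof* A genuine vertex is a positive multiple of a generator of $C(U)$. Conversely, a vertex in $C(U)$ is a convex combination of normalized generators. These lie in $\Pi(U)$, so the vertex equals one of them.

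Now let $d$ be spurious. For each $e\in U$, the restriction of $d$ to $U-e$ lies in $K(U-e)$. If it is nonzero, normalize it and write it as a convex combination of at most $n$ vertices of $\Pi(U-e)$. Test these vertices. If one is spurious, start over with that vertex and the set $U-e$. There are at most $n$ restarts, with $O(n^2)$ tests between them. Vertices have polynomial encoding length, so the numbers stay small.

Eventually all restrictions of the current vertex $d$ lie in the respective cones $C(U-e)$. Then $d(S)\le0$ holds for every tight $S\subsetneq U$. Since $d\notin C(U)$, it follows from (3) that $U$ itself is tight and $d(U)>0$. As $d\in K(U)$, we have $U\notin\mathcal S$. □

**Theorem 1** *Given $w\in\mathbb Q^E$, a feasible set of maximum weight can be found deterministically with $O(n^8)$ tests, in time polynomial in $n$ and the encoding length of $w$.*

*Proof* We insert the elements one at a time. It suffices to show how to turn an optimum $I$ for $E-e$ into an optimum for $E$ with $O(n^7)$ tests. Start with an empty archive and $Z_0=\emptyset$, and perform rounds of three steps.

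1. Run an audit. If it finds a gap, archive a new rectangle by Proposition 5 and begin the next round.

2. Maximize $w\cdot d$ over the face $d_e=0$ of $\Pi(E)$. If the maximum is positive, an optimal vertex is spurious, because $I$ is optimal for $E-e$. In this case archive a new rectangle by Propositions 7 and 6(ii), and begin the next round.

3. Otherwise the program $\max\{w\cdot d\mid d\in K(E),\ d_e\le1\}$ is bounded. Compute an optimal vertex $d$. If $d=0$, return $I$. If not, then $d_e=1$ and $d/\|d\|_1$ is a vertex of $\Pi(E)$. If this vertex is genuine, return $I\triangle\operatorname{supp}d$. If it is spurious, archive a new rectangle as in step 2 and begin the next round.

For every feasible $J$, the vector $\chi_J-\chi_I$ is a solution of the program in step 3. The returned set corresponds in this way to an optimal solution, so it has maximum weight.

There are at most $n^4+1$ rounds. An audit makes a test only when it discards a cell or finds a gap. Hence each round needs $O(n^3)$ tests. □

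## 5 Weighted Matroid Intersection with Unknown Weights

With a view to Section 6, we let $P=P_1\cap P_2$ be the intersection of any two integer polymatroids. Let $u$ be the largest coordinate of a point of $P$. A set $A$ is feasible if $\chi_A\in P$. We delete all elements whose singleton is infeasible, so that $P$ is full-dimensional.

In this section we assume a routine that optimizes given rational objectives over $P$. Polynomial time refers to $n$, $\log u$ and the input length. For matroids we have $u=1$, and Theorem 1 provides the routine.

**Definition 1** *A* certificate *for $z^*\in P$ is a list of pairs $(A_j,B_j)$ of feasible sets with the following property: every $v\in\mathbb R^E$ that satisfies $v(A_j)\ge v(B_j)$ for all $j$ attains its maximum over $P$ at $z^*$.*

The sets in a certificate need not be close to $z^*$, nor have large weight. This freedom is what allows us to do without the exchange graph.

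Fix $c\in\mathbb Z^E$ that is *generic*, meaning that it is not in the span of fewer than $n$ vectors from $\{0,\pm1\}^E$. Let $z^*$ be a vertex of $P$ maximizing $c$, and let
$$N:=\{v\mid v\cdot z\le v\cdot z^*\text{ for all }z\in P\}$$
be its normal cone. It is pointed, and the optimization routine separates over it.

For $v\in N$, let $F(v)$ be the face of $P$ that maximizes $v$. Let $N(v)$ be the smallest face of $N$ containing $v$. Call $S$ *$i$-tight at $v$* if $z(S)=r_i(S)$ for all $z\in F(v)$. For each $i$, these sets are closed under union and intersection. We use two standard descriptions of $N(v)$.

- It consists of all $g\in N$ such that $v-\varepsilon g\in N$ for some $\varepsilon>0$.
- It is generated by the vectors $\chi_S$ with $S$ 1-tight or 2-tight at $v$, together with the vectors $-\chi_{\{e\}}$ for which $z_e=0$ throughout $F(v)$.

To *peel* a nonzero $g\in N$ from $v$ means to replace $v$ by $v-\lambda g$, where $\lambda\ge0$ is maximal subject to $v-\lambda g\in N$. We have $\lambda>0$ exactly if $g\in N(v)$. The new cone $N(v)$ is a face of the old one and does not contain $g$. Accordingly, $F(v)$ can only grow.

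Starting from $v:=c$, we run two phases.

**Phase 1:** For each $e$ with $z^*_e=0$, peel $-\chi_{\{e\}}$. Let $Y$ be the set of elements for which $\lambda>0$.

**Phase 2:** While $v\neq0$, choose an inclusion-minimal set $S$ such that $N(v)$ contains a nonzero vector with support in $S$, and peel $\chi_S$.

After Phase 1, no coordinate vanishes throughout $F(v)$. From then on, $N(v)$ is generated by incidence vectors of sets that are tight at $v$. Hence Phase 2 always chooses a minimal nonempty set among those that are 1-tight or 2-tight at $v$. In particular $\chi_S\in N(v)$, so the step has $\lambda>0$.

**Proposition 8** *The two phases run in polynomial time. They yield a representation $c=\sum_{j=1}^n\lambda_jg_j$ with all $\lambda_j>0$, where the peeled vectors $g_1,\dots,g_n\in N$ form a basis of $\mathbb R^E$.*

*Proof* Consider a vector peeled with $\lambda>0$. It lies outside the resulting face of $N$, and hence outside the linear span of that face. All vectors peeled later with $\lambda>0$ lie in this face. So these vectors are linearly independent, and there are at most $n$ of them. Since $c$ is generic, there are exactly $n$.

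In Phase 2, the cone $N(v)$ contains a nonzero vector supported in $S$ if and only if
$$\max\{g(S)\mid g\in N,\ v-g\in N,\ g_e=0\text{ for }e\notin S\}>0.$$
Thus a minimal $S$ is found by solving $n$ linear programs. Each $\lambda$ is also the value of a linear program. It has the form $v\cdot(z^*-z)\,/\,g\cdot(z^*-z)$ for an integral vertex $z$ of $P$. Hence a step multiplies the common denominator of $v$, and $\|v\|_\infty$, by at most $nu+1$. All numbers therefore have polynomial length. □

For the analysis only, give each set peeled in Phase 2 a *color* $i$ such that it was $i$-tight when it was chosen. Let $\mathcal L_i$ be the family of sets of color $i$. The *level* of $S\in\mathcal L_i$ consists of the elements for which $S$ is the smallest member of $\mathcal L_i$ containing them. The *root level* of color $i$ consists of the elements in no member of $\mathcal L_i$.

**Proposition 9** *Each family $\mathcal L_i$ is laminar. If $A\subseteq E$ has at most one element in each level of color $i$, then $\chi_A\in P_i$.*

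*Proof* Let $S\in\mathcal L_i$ be peeled from $v$, and let $T\in\mathcal L_i$ be peeled later. Since the optimal face only grows, $T$ is also $i$-tight at $v$. So is $S\cap T$. By the minimality of $S$, this intersection is empty or equal to $S$. This proves laminarity.

Let $v^\circ$ be the vector at the start of Phase 2. Every union $T$ of members of $\mathcal L_i$, including the empty union, is $i$-tight at $v^\circ$. For $e\notin T$, choose $z\in F(v^\circ)$ with $z_e>0$. Then $r_i(T+e)\ge z(T+e)>r_i(T)$. By integrality,
$$r_i(T+e)\ge r_i(T)+1.\tag{4}$$

For $a\in A$ outside the root level, let $S(a)$ be the smallest member of $\mathcal L_i$ containing $a$. List $A$ as $a_1,\dots,a_k$ by nondecreasing $|S(a)|$, with the element of the root level, if any, in last place. Put $T_j:=\bigcup_{l<j}S(a_l)$.

The set $T_j$ contains $a_1,\dots,a_{j-1}$. It does not contain $a_j$, since the elements of $A$ lie in different levels. By (4) and submodularity, adding $a_j$ to $\{a_1,\dots,a_{j-1}\}$ increases $r_i$ by at least one. Thus $r_i(A)\ge|A|$. The same argument applies to every subset of $A$, so $\chi_A\in P_i$. □

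Let $h_1,\dots,h_n$ be the dual basis, defined by $h_j\cdot g_k=1$ for $j=k$ and $h_j\cdot g_k=0$ otherwise. It is computed by matrix inversion, without knowledge of the colors.

**Proposition 10** *Each $h_j$ equals $\chi_{A_j}-\chi_{B_j}$ for two disjoint feasible sets $A_j$ and $B_j$.*

*Proof* Form a digraph whose nodes are the levels of both colors. Each element of $E$ is an arc from its level of color 1 to its level of color 2. Then identify the two root levels, and call the result $G$.

The incidence vectors of the non-root levels span the same space as those of the sets in $\mathcal L_1\cup\mathcal L_2$. By Proposition 8, their restrictions to $E\setminus Y$ form a nonsingular square matrix. Up to the signs of rows, this is the incidence matrix of $G-Y$ with the root row removed. Hence $E\setminus Y$ is a spanning tree of $G$.

Regard $h_j$ as a flow in $G$. Its net outflow at a non-root level $L$ is $h_j(L)$ for color 1 and $-h_j(L)$ for color 2. There are two cases.

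- If $g_j=-\chi_{\{e\}}$, then $h_j(L)=0$ for all non-root levels. Moreover, $h_j$ is $-1$ on $e$ and zero on $Y-e$. So $h_j$ is a unit flow around the fundamental cycle of $e$.
- If $g_j=\chi_S$, then $h_j$ vanishes on $Y$. We have $h_j(L)=1$ at the level of $S$. If $S$ has a parent in its laminar family, then $h_j(L)=-1$ at the level of that parent. At all other non-root levels, $h_j(L)=0$. So $h_j$ is a unit flow along the tree path between the level of $S$ and the level of its parent, or the root.

In both cases $h_j\in\{0,\pm1\}^E$, and at most one unit enters and at most one unit leaves each node. This remains true when the two roots are separated again.

At a level of color 1, arcs of value $+1$ carry flow out and arcs of value $-1$ carry flow in. At a level of color 2 the roles are reversed. Therefore $A_j:=\{e\mid h_j(e)=1\}$ and $B_j:=\{e\mid h_j(e)=-1\}$ each have at most one element in every level of either color. Both are feasible by Proposition 9. □

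**Theorem 2** *Suppose that given linear objectives can be optimized over $P$ in polynomial time. For any $\hat w\in\mathbb Q^E$, one can compute in polynomial time a vertex $z^*$ of $P$ and a certificate for $z^*$ with $n$ pairs, such that $\hat w(A_j)\ge\hat w(B_j)$ for all $j$.*

*Proof* Scale $\hat w$ to be integral. Put $b:=n!+1$ and
$$c:=b^n\hat w+(b^{n-1},\dots,b,1).$$
Let $h\ne0$ be an integer vector with $\|h\|_\infty\le n!$. Then $h\cdot c\ne0$, and $h\cdot c>0$ implies $h\cdot\hat w\ge0$. By Cramer's rule, the span of fewer than $n$ vectors from $\{0,\pm1\}^E$ is orthogonal to some such $h$. So $c$ is generic.

Run the two phases for $c$, and take the pairs from Proposition 10. We have $h_j\cdot c=\lambda_j>0$, and hence $h_j\cdot\hat w\ge0$. If any vector $v$ satisfies $h_j\cdot v\ge0$ for all $j$, then
$$v=\sum_j(h_j\cdot v)\,g_j\in N.$$
So the pairs form a certificate. □

No certificate is shorter. A cone defined by fewer than $n$ inequalities contains a line, whereas $N$ is pointed. We are now ready for the main result.

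**Theorem 3** *For two unknown matroids on $n$ elements and unknown weights $w\in\mathbb R^E$, a feasible set of maximum weight can be found deterministically in time polynomial in $n$, using only tests and comparisons.*

*Proof* Consider the unknown polyhedron
$$W:=\{v\in\mathbb R^E\mid h\cdot v\le-1\text{ for all }h\in\{0,\pm1\}^E\text{ with }h\cdot w<0\}.$$
It contains a positive multiple of $w$, and its inequalities have encoding length $O(n)$.

Given $\hat w\in\mathbb Q^E$, compute a vertex $z^*$ and a certificate by Theorems 1 and 2. Then perform the $n$ comparisons of the certificate. If $w(A_j)\ge w(B_j)$ for all $j$, the vertex $z^*$ is optimal for $w$, and we halt. Otherwise some $h=\chi_{A_j}-\chi_{B_j}$ satisfies $h\cdot w<0\le h\cdot\hat w$. The inequality $h\cdot v\le-1$ then separates $\hat w$ from $W$.

Use this procedure as the separation routine when searching for a point of $W$ by Proposition 2(ii). Until it halts, all its answers are correct. So within polynomially many steps, either it halts or the search outputs a point of $W$. Applied to such a point, the procedure must halt, because no separating inequality exists. All points queried have encoding length polynomial in $n$. □

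**Corollary 1** *Let all weights be positive. Let $f$ be any fitness function with $f(J)=w(J)$ for feasible $J$ and $f(J)\le0$ otherwise. A deterministic algorithm that only compares values of $f$ finds an optimum in time polynomial in $n$.*

*Proof* A nonempty set $J$ is feasible exactly if $f(J)>f(\emptyset)$. Now apply Theorem 3. □

The corollary covers the fitness function for weighted matroid intersection in [16]. It also covers the function that assigns the value $-1$ to every infeasible set.

## 6 Intersection of Two Polymatroids

We now allow integer multiplicities. A test reveals whether an integer vector lies in $P=P_1\cap P_2$. Replacing each element by $u$ copies would take time polynomial in $u$. The following bound is polynomial in $\log u$.

**Theorem 4** *For two unknown integer polymatroids and unknown $w\in\mathbb R^E$, an integer point of $P$ maximizing $w$ can be found deterministically in time polynomial in $n$ and $\log u$. The algorithm uses only tests of integer vectors and comparisons between feasible 0/1-vectors.*

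*Proof* Delete the infeasible singletons, and find $u$ by doubling and binary search along the coordinate axes.

We first show how to decide whether a rational vector $z\ge0$ lies in $P$. Let $a:=\lfloor z\rfloor$. If $a\notin P$, then $z\notin P$. Otherwise $(P_i-a)\cap[0,1]^E$ is an integer polymatroid [17, Chapter 44]. As it lies in the unit cube, it is the polytope of a matroid.

A set $J$ is independent in both of these matroids exactly if $a+\chi_J\in P$, which takes one test. By Theorem 1 we can optimize over $(P-a)\cap[0,1]^E$. By Proposition 2(i) we can then decide whether $z-a$ belongs to this polytope.

The polytope $P$ contains the origin and all unit vectors, and hence a known ball. Proposition 2(iii) therefore gives the optimization routine assumed in Section 5. Theorem 2 and the proof of Theorem 3 now apply unchanged. The vertex returned is integral by Proposition 1. □

## 7 Intersection of Three or More Matroids

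For three matroids, exact optimization needs exponentially many queries in general, even with a separate oracle for each matroid [6]. We show that polynomially many queries suffice when the natural relaxation is integral. Feasibility now means independence in all $p$ matroids.

We use Theorem 1.1 of [3]: a set of maximum weight in a known family of subsets of $E$ can be found with an expected number of $O(n^2\log^2n)$ comparisons between its members.

**Theorem 5** *Fix $p$, and consider $p$ unknown matroids whose polytopes have an integral intersection. For unknown real weights, a randomized algorithm finds a feasible set of maximum weight with an expected number of $O(n^{2p+4})$ tests and comparisons. We do not bound its running time.*

*Proof* As in Theorem 1, let $I$ be optimal for $E-e$. Define $A_1,\dots,A_p$ as in Section 3, and call a rectangle pure if it avoids one of them.

Let $\mathcal S$ consist of the sets $S$ such that any $p$ cells of $Q(S)$, not necessarily distinct, lie in a common archived rectangle. Every such $S$ is tight. Otherwise we could choose one cell from each $Q(S)\cap A_i$, and these cells lie in no pure rectangle. All subsets of $I$ belong to $\mathcal S$.

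Integrality passes to faces, so (3) holds for every $U$. Hence Proposition 7 remains valid, apart from the time bound. Every spurious vertex thus leads to a tight set $S\notin\mathcal S$. Archiving $Q(S)$ covers a new $p$-tuple of cells, which can happen at most $n^{2p}$ times.

In each round, enumerate the vertices of $\Pi(E)$. A vertex with nonzero entries of different absolute values is spurious, and we process it. If there is none, apply the algorithm of [3] to each of the two families
$$\{I\}\cup\{J(d)\mid d_e=0\}\qquad\text{and}\qquad\{I\}\cup\{J(d)\mid d_e>0\},$$
where $d$ ranges over the vertices. Test every set before it is compared, and test the two winners. An infeasible set gives a spurious vertex and ends the round.

Suppose that all these tests succeed. The first winner is a feasible subset of $E-e$, so no member of the first family is heavier than $I$. Let $J\ni e$ be feasible. Then $\chi_J-\chi_I$ is a nonnegative combination of the vectors $\chi_{J(d)}-\chi_I$, and the coefficients with $d_e>0$ sum to one. So $J$ is no heavier than the second winner, which is therefore optimal.

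A round uses $O(n^3)$ queries in expectation. There are at most $n^{2p}+1$ rounds for each of the $n$ elements. □

## 8 Conclusion

Comparisons of fitness values suffice to solve weighted matroid intersection exactly in polynomial time, even if infeasible search points receive no graded penalty. The exponential running time of the (1+1) EA on this problem is therefore not forced by its black-box access to the instance.

Our algorithm is not an evolutionary algorithm. It keeps an archive, solves linear programs, and compares search points that may be far from optimal. Its running time is a polynomial of large degree. It remains open whether a natural population-based heuristic achieves a polynomial bound in the same model, and whether Theorem 5 holds with polynomial running time.
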